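\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setdescription{leftmargin=1em, style=sameline}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Compl}{Compl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Bounds on the Oracle Complexity of Convex Optimization with
Integer Minimizers via\\ String Guessing with Decoys}
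\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the oracle complexity of minimizing a convex function that is
promised to have an integer minimizer. A vertex of the cube $[0,1]^n$ has only
$n$ bits, yet we show that finding a minimizing vertex takes
$\Theta(n\log n)$ first-order queries. For $L$-Lipschitz functions on the box
$[-R,R]^n$ and accuracy $\varepsilon$, the complexity is
$\Theta(n\log\min\{nR,LR/\varepsilon\})$. In particular, Jiang's upper bound
$O(n\log(nR))$ for exact minimization is optimal. More generally, let $P$ be
any full-dimensional lattice polytope that is closed under setting coordinates
to zero. If the minimizer is a lattice point of $P$, then the complexity is
$\Theta(n+\log(n!\vol P))$. It is thus governed by the volume of $P$, and not
by the number of lattice points. This covers all $L^p$-balls, all packing
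polytopes and all independence systems. The lower bounds hold for every local
oracle, for distributional complexity, and for algorithms with bounded error.
They all come from one combinatorial problem, in which many strings have to be
guessed although only one of them describes the minimizer.
\end{abstract}

\section{Introduction}

In black box convex optimization, every additional bit of accuracy has a price.
Minimizing a Lipschitz convex function on an $n$-dimensional box to relative
accuracy $\varepsilon$ takes $\Theta(n\log(1/\varepsilon))$ first-order queries
\cite{NY}. Braun, Guzm\'an and Pokutta \cite{BGP} showed that this remains true
for randomized algorithms and on average. Their proof also explains the bound:
an approximate minimizer spells out a hidden string of about
$n\log(1/\varepsilon)$ bits, and a query uncovers only a constant number of
them.

In combinatorial optimization one often knows in advance that the minimum is
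attained at an integer point. Finitely many queries then suffice for an exact
solution, a fact at the heart of the theory of Gr\"otschel, Lov\'asz and
Schrijver \cite{GLS}. Jiang \cite{Jiang} proved that $O(n\log(nR))$ queries
suffice when the minimizer lies in $[-R,R]^n$. Counting the bits of the
minimizer gives the lower bound $\Omega(n\log(2R))$, and we know of no better
one in the literature. In the central case of $0/1$ minimizers, the complexity
was therefore only known to lie between $n$ and $n\log n$.

We show that the upper bound is the truth. We then determine the complexity for
each set of candidate minimizers in a large class. It can exceed the number of
bits of the minimizer by a factor of order $n$.

\subsection*{Related work}

Jiang's bound is attained by an algorithm with exponential running time. With
polynomially many arithmetic operations, the known algorithms use nearly
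quadratically many queries \cite{Jiang,JLSZ}. We count queries only. Our upper
bound applies the center of gravity method \cite{Levin,Newman} to integer
hulls, and refines Jiang's bound to one that depends on the candidate set.

The best-known convex functions with $0/1$ minimizers are Lov\'asz extensions
of submodular functions. For these, $\Omega(n)$ subgradient queries are
necessary \cite{CLSW}. Deterministic algorithms need $\Omega(n\log n)$
evaluations of the set function \cite{CGJS}, but this says nothing about
subgradients, each of which contains $n$ such evaluations. Minimization subject
to integrality \emph{constraints} is a different problem, and its complexity is
exponential in the number of integer variables \cite{Basu,BJKM}.

Our starting point is \cite{BGP}. From there we take the reduction to string
guessing, the ordering of guesses by function value, and the use of random
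perturbations against arbitrary local oracles. The function families of
\cite{BGP} have a packing property: a solution determines the whole hidden
string. With $0/1$ minimizers this limits the string to $n$ bits, so we have to
give the property up.

Our other ingredients have relatives in other areas. Direct sums of
low-dimensional configurations are used for lower bounds on the communication
complexity of convex set disjointness \cite{BKMS}. Representing one symbol in
many disjoint ways, here by the lines through a point, is the principle of
majority-logic decoding and of codes for private information retrieval
\cite{FVY}. Our product bound is a supermartingale argument in the spirit of
\cite{Drucker}. Our volume estimate adapts the analysis of greedy set cover
\cite{Chvatal}; see \cite{CFJJM} for a related use of greedy partitions.

\subsection*{Contribution}

\begin{description}
\item[Hardness from decoys.]
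We hide $k$ strings, of which only one describes the minimizer. String $j$ is
attached to two affine functions $\lambda_j$ and $\mu_j$. At the minimizer, the
pair $(\lambda_j,\mu_j)$ of the true string equals $(1,\theta)$, where $\theta$
encodes that string, and all other pairs vanish. A homogeneous inequality in
any of the other pairs is therefore valid, whatever it says. This lets the
oracle lead the algorithm through a full binary search for each ratio
$\mu_j/\lambda_j$ before disclosing that string $j$ was a decoy.
Theorem~\ref{thm:master} turns this into a lower bound for all local oracles.

\item[Optimal bounds for the box.]
A binary search of length $\Omega(\log n)$ needs a function $\mu_j$ with
polynomially many values. Writing each $\mu_j$ in binary would use
$\Theta(\log n)$ coordinates per string and cancel the gain. An affine plane
allows us to use three $0/1$ coordinates per string (Lemma~\ref{lem:plane}).
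We obtain the complexity $\Theta(n\log\min\{nR,LR/\varepsilon\})$ in
Theorem~\ref{thm:box}, and the lower bound holds with high probability. Thus an
integrality promise saves only a constant factor at any inverse polynomial
relative accuracy.

\item[A characterization by volume.]
Theorem~\ref{thm:polytope} shows that the complexity is
$\Theta(n+\log(n!\vol P))$ for every full-dimensional lattice polytope $P$ that
is closed under setting coordinates to zero. A single deterministic method is
optimal, up to an absolute constant, for each such $P$.
Table~\ref{tab:results} lists some consequences of our bounds.
\end{description}

Our hard instances are not Lov\'asz extensions. They show that convexity and
integrality alone cannot give submodular minimization with $o(n\log n)$
subgradients. Whether submodularity itself can is not settled here.

\begin{table}[h]
\centering
\caption{Complexity of exact minimization when the minimizer lies in $S$, up to
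constant factors.}
\label{tab:results}
\begin{tabular}{l|c|c}
Candidate set $S$ & $\log|S|$ & Complexity\\ \hline
$\{0,1\}^n$ & $n$ & $n\log(2n)$\\
$[-R,R]^n\cap\ZZ^n$ & $n\log(2R)$ & $n\log(2nR)$\\
$0/1$ vectors with at most $\rho$ ones & $\rho\log(2n/\rho)$ & $n\log(2\rho)$\\
Perfect matchings, spanning trees or tours of $K_v$ & $v\log v$ & $v^2\log v$\\
Hardest set of $n^{1+\delta}$ vertices of the cube, $\delta>0$ fixed
  & $\log n$ & $n\log n$
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Convex functions with integer minimizers}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ are the unit
vectors. Let $X\subseteq\RR^n$ be closed and convex with nonempty interior, and
let $S\subseteq X\cap\ZZ^n$ be finite and nonempty. We write $\cF(S)$ for the
family of Lipschitz convex functions $f\colon X\to\RR$ whose minimum $f^*$ over
$X$ is attained at a point of $S$. Our bounds for $\cF(S)$ do not depend on
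$X$, which may be all of $\RR^n$. Lipschitz constants refer to the $L^\infty$
norm.

For $\varepsilon>0$, an \emph{$\varepsilon$-minimum} is a point $x\in X$ with
$f(x)<f^*+\varepsilon$. A \emph{$0$-minimum} is an exact minimizer.

\subsection{Oracles and complexity}

An algorithm learns about $f$ by querying an oracle at points of $X$. The oracle
is \emph{local} if it gives the same answer at $x$ for any two instances that
agree near $x$. It is a \emph{first-order} oracle if its answer contains $f(x)$
and a subgradient of $f$ at $x$. Returning the value and the subgradient of
least Euclidean norm defines an oracle that is both.

For a deterministic algorithm $A$, let $T_A(f,\varepsilon)$ be the index of its
first query that is an $\varepsilon$-minimum, or $\infty$ if there is none. An
output counts as a last query. As in \cite{BGP}, the distributional, randomized
and worst-case complexities of a family are
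\[
\Compl_{\mathcal D}=\sup_F\inf_A\EE\,T_A(F,\varepsilon),\qquad
\Compl_{\mathcal R}=\inf_{\mathbf A}\sup_f\EE\,T_{\mathbf A}(f,\varepsilon),\qquad
\Compl_{\mathcal{WC}}=\inf_A\sup_f T_A(f,\varepsilon).
\]
Here $F$ is a random instance and $\mathbf A$ is a random deterministic
algorithm. We make the usual assumption that queries depend measurably on the
random choices. Clearly
$\Compl_{\mathcal D}\le\Compl_{\mathcal R}\le\Compl_{\mathcal{WC}}$.

We say that \emph{the complexity is $\Theta(N)$} if, with absolute constants,
$\Compl_{\mathcal{WC}}=O(N)$ for every first-order oracle and
$\Compl_{\mathcal D}=\Omega(N)$ for every local oracle. Our lower bounds do not
require the algorithm to recognize a solution. The algorithms in our upper
bounds stop on their own and return their best query. An algorithm has
\emph{error probability} $P_e$ if it stops without having queried an
$\varepsilon$-minimum with probability at most $P_e$.

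The separation oracle of \cite{Jiang} either declares $x$ a minimizer or returns
a halfspace through $x$ that contains all minimizers. Our hard instances have
minimum $0$, so a first-order answer provides such an answer. Our lower bounds
therefore hold in that model too.

\subsection{Normalized volume and an upper bound}

A \emph{lattice polytope} is the convex hull of a finite nonempty subset of
$\ZZ^n$. Let $Q$ be one, of dimension $d$. Measure volume in the affine hull of
$Q$ so that a fundamental cell of the integer points of this hull has volume
$1$. The \emph{normalized volume} $\Vol(Q)$ is $d!$ times the volume of $Q$. It
is a positive integer, it equals $1$ for a point, and it equals $n!\vol Q$ when
$d=n$.

Normalized volume is monotone even across dimensions: for lattice polytopes,
\begin{equation}\label{eq:monotone}
Q\subseteq P\quad\Longrightarrow\quad\Vol(Q)\le\Vol(P).
\end{equation}
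This is clear if the dimensions agree. Otherwise, take a vertex $v$ of $P$
outside the affine hull of $Q$. The pyramid $\conv(Q\cup\{v\})$ has normalized
volume $\Vol(Q)$ times the lattice height of $v$, which is a positive integer.
Now use induction on the difference of the dimensions.

\begin{proposition}\label{prop:upper}
With any first-order oracle, a deterministic algorithm finds an exact minimizer
of every $f\in\cF(S)$ with at most $n+1+2\log\Vol(\conv S)$ queries.
\end{proposition}

\begin{proof}
Let $S_0=S$. While $S_t\ne\emptyset$, query the centroid $c_t$ of $\conv S_t$,
taken in its affine hull. Given the subgradient $g_t$, put
\[
S_{t+1}=\{z\in S_t:\langle g_t,z-c_t\rangle<0\}.
\]
A discarded point $z$ has $f(z)\ge f(c_t)$. So once $S_t$ is empty, the best
query is a minimizer.

At most $n+1$ steps lower the dimension, where $\dim\emptyset=-1$. By
\eqref{eq:monotone}, these steps do not increase the normalized volume. By
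Gr\"unbaum's theorem \cite{Grunbaum}, a hyperplane through the centroid of a
convex body leaves at most a fraction $1-1/e<2^{-1/2}$ of its volume on either
side. Every other step therefore multiplies the normalized volume by at most
$2^{-1/2}$, and there are at most $2\log\Vol(\conv S)$ such steps.
\end{proof}

\section{Source of hardness and oracle emulation}

We first analyze a guessing game. We then show that a player of this game can
emulate any local oracle for a suitable family of convex functions, at the cost
of at most one wrong guess per query.

\subsection{String guessing with decoys}

Fix integers $k,B\ge1$ and lengths $m_1,\dots,m_k\ge0$. Their \emph{weight} is
\[
W=\sum_{j=1}^k(m_j+1).
\]

\begin{definition}[String guessing with decoys]
There are $B$ independent \emph{blocks}. A block consists of independent uniform
strings $Y_j\in\{-1,+1\}^{m_j}$ for $j\in[k]$, and an independent index $J$ with
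$\PP[J=j]=(m_j+1)/W$. The strings with $j\ne J$ are the \emph{decoys}.

String $j$ has positions $1,\dots,m_j+1$. In a \emph{move}, the player chooses a
string of some block and plays its first unplayed position $t$. If $t\le m_j$,
the player guesses the bit $Y_{j,t}$. If $t=m_j+1$, the player guesses that
$J=j$. The player is told whether the guess was right, and a wrong guess is a
\emph{miss}.

A block is \emph{solved} once the last position of its string $J$ has been
played. The game is \emph{won} once all blocks are solved.
\end{definition}

\begin{proposition}\label{prop:game}
For every strategy and every integer $T\ge1$, the probability of winning with
fewer than $T$ misses is at most
\[
\pi(T):=
\begin{cases}
2T/W & \text{if } B=1,\\[2pt]
\bigl(2e(T+B)/(BW)\bigr)^B & \text{if } B>1.
\end{cases}
\]
\end{proposition}

\begin{proof}
We may assume that the strategy is deterministic.

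Let $B=1$. Consider the \emph{null game}, which has the same strings but
declares every guess of $J$ wrong. Stop it after the $T$-th miss, or when the
player makes no further move, and let $N$ be its number of moves. Given the
past, each move is a miss with probability at least $1/2$. Hence $\EE N\le2T$.

Let $U$ be the set of strings played to the end in the stopped null game. Then
$U$ is independent of $J$, and $\sum_{j\in U}(m_j+1)\le N$. The real game makes
the same moves as the null game until the last position of string $J$ is
played. So a win with fewer than $T$ misses implies $J\in U$, and
\[
\PP[J\in U]\le \EE N/W\le 2T/W.
\]

Now let $B>1$, and fix $\beta\in(0,1)$. The \emph{state} of a block is the list
of moves made in it, together with their outcomes. For a single block in state
$a$, let $v(a)$ be the largest value of $\EE\beta^M$ over all strategies. Here
$M$ is the number of further misses until the block is solved, and
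$\beta^M=0$ if it never is. Then $v=1$ in solved states. For every move from
$a$, with random next state $a'$, we have
\begin{equation}\label{eq:bellman}
v(a)\ge\EE\bigl[\beta^{\mathbf 1[\text{miss}]}\,v(a')\bigr].
\end{equation}
In the initial state, the case $B=1$ shows that every strategy satisfies
\[
\EE\beta^M=(1-\beta)\sum_{t\ge0}\beta^t\,\PP[M\le t]
\le(1-\beta)\sum_{t\ge0}\beta^t\,\frac{2(t+1)}{W}=\frac{2}{(1-\beta)W}.
\]

In the full game, the outcome of a move depends on one block only. Given the
history, the blocks are therefore independent, and each is conditioned only on
its own state $a_b$. By \eqref{eq:bellman}, the quantity
$\beta^{\text{misses so far}}\prod_b v(a_b)$ is a nonnegative supermartingale.
It is at least $\beta^T$ after a win with fewer than $T$ misses. The probability
of such a win is thus at most
\[
\beta^{-T}\Bigl(\frac{2}{(1-\beta)W}\Bigr)^B.
\]
Take $\beta=T/(T+B)$ and use $(1+B/T)^T\le e^B$.
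\end{proof}

\subsection{From encodings to lower bounds}

For $y\in\{-1,+1\}^m$ and $0\le t\le m$, let
\[
\theta_t(y)=\sum_{i=1}^t y_i3^{m-i},\qquad \theta(y)=\theta_m(y),\qquad
h_m=\frac{3^m-1}{2}.
\]
Then $|\theta_t(y)|\le h_m$, so $\theta(y)+h_m\in\{0,\dots,3^m-1\}$.

\begin{definition}[Encoding]
An \emph{encoding} in $\RR^d$ with lengths $m_1,\dots,m_k$ consists of affine
functions $\lambda_j,\mu_j\colon\RR^d\to\RR$ and \emph{code points}
$s(j,y)\in\RR^d$, for $j\in[k]$ and $y\in\{-1,+1\}^{m_j}$, such that
\[
\bigl(\lambda_i(s(j,y)),\,\mu_i(s(j,y))\bigr)=
\begin{cases}
(1,\theta(y)) & \text{if } i=j,\\
(0,0) & \text{if } i\ne j.
\end{cases}
\]
Its \emph{weight} is the weight $W$ of its lengths.
\end{definition}

\begin{theorem}\label{thm:master}
Let $\RR^n=\RR^{d_1}\times\dots\times\RR^{d_B}$. Suppose that factor $b$ carries
an encoding with lengths $m_1,\dots,m_k$ and set of code points $C_b$, and that
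$X$ contains $C=C_1\times\dots\times C_B$. Put
\[
\eta=\frac{1}{10k\cdot5^{\max_j m_j}}.
\]
There is a random Lipschitz convex function $F$ on $\RR^n$ with minimum $0$ and
a unique minimizer, which lies in $C$, such that
\[
\PP[T_A(F,\eta)\le T]\le\pi(T)
\]
for every local oracle, every algorithm $A$ and every integer $T\ge1$.
\end{theorem}

\subsubsection*{Construction of the function family}

Draw $B$ blocks of the game. The function $F$ is the maximum of finitely many
Lipschitz convex functions, called \emph{pieces}. The pieces of block $b$ depend
only on factor $b$. We describe them for one block, so for now $x\in\RR^{d_b}$.

For $1\le t\le m_j$ and $\sigma\in\{-1,+1\}$, let
\begin{align*}
\psi^\sigma_{j,t}(x)&=5^{-t}\Bigl(\tfrac12\,3^{m_j-t}|\lambda_j(x)|
 -\sigma\bigl(\mu_j(x)-\theta_{t-1}(Y_j)\lambda_j(x)\bigr)\Bigr),\\
N_{j,t}(x)&=\max\{\psi^{+1}_{j,t}(x),\psi^{-1}_{j,t}(x)\},
\end{align*}
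and let $N_{j,m_j+1}(x)=5^{-m_j-1}|\lambda_j(x)|$. The functions with index $t$
depend only on the first $t-1$ bits of $Y_j$.

Each position $(j,t)$ of each block receives an independent multiplier
$\xi_{j,t}$, uniform on $[1,2]$. Let $D\ge1$ bound the $L^\infty$ diameter of
$C_b$. The block has the following pieces:
\begin{enumerate}[label=(\roman*)]
\item the \emph{guard}
 $G(x)=\max\{1-\sum_j\lambda_j(x),\ \dist_\infty(x,\conv C_b)\}$;
\item the piece $\xi_{j,t}\psi^{Y_{j,t}}_{j,t}(x)$ of position $(j,t)$, for all
 $j$ and all $t\le m_j$;
\item the piece $\xi_{j,m_j+1}N_{j,m_j+1}(x)$ of position $(j,m_j+1)$, for all
 $j\ne J$;
\item the \emph{anchor} $\frac{\eta}{3D}\|x-s(J,Y_J)\|_\infty$.
\end{enumerate}

At $s(J,Y_J)$, the guard, the anchor and all pieces of decoys vanish. The pieces
of string $J$ are negative there, because every $y\in\{-1,+1\}^m$ satisfies
\[
y_t\bigl(\theta(y)-\theta_{t-1}(y)\bigr)\ge3^{m-t}-h_{m-t}>\tfrac12\,3^{m-t}.
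\]
The anchor is positive at every other point. Hence $F$ has minimum $0$, and its
only minimizer is the tuple of the points $s(J,Y_J)$ of the $B$ blocks.

Later positions are dominated by earlier ones:
\begin{equation}\label{eq:halving}
0\le 2N_{j,t+1}(x)\le N_{j,t}(x)\qquad(1\le t\le m_j).
\end{equation}
To see this, put $a=3^{m_j-t}|\lambda_j(x)|$ and
$r=|\mu_j(x)-\theta_{t-1}(Y_j)\lambda_j(x)|$, so that $5^tN_{j,t}(x)=a/2+r$. If
$t<m_j$, then $5^{t+1}N_{j,t+1}(x)\le a/6+r+a$. If $t=m_j$, then
$5^{t+1}N_{j,t+1}(x)=a$. In both cases
$N_{j,t+1}(x)\le\frac7{15}N_{j,t}(x)$.

\subsubsection*{Unpredictability}

Fix a local oracle and a deterministic algorithm $A$, and let $x^1,x^2,\dots$ be
its queries on $F$. A piece is \emph{active} at $x$ if its value there is
$F(x)$. The multipliers prevent the algorithm from meeting a new piece in a tie.

\begin{lemma}\label{lem:ties}
With probability $1$, the following holds for all $i$. If $F(x^i)>0$, and a
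piece of type (ii) or (iii) is active at $x^i$ but at no earlier query, then it
is the only active piece at $x^i$.
\end{lemma}

\begin{proof}
Fix $i$, all strings and indices, one piece $\xi\varphi$ of type (ii) or (iii),
and all multipliers other than $\xi$. Let $F'$ be the maximum of the other
pieces.

Suppose that the claim fails for this piece and this $i$ at two values $\xi_1$
and $\xi_2$ of the multiplier. In both runs the piece is inactive at the first
$i-1$ queries, so the instance equals $F'$ near each of them. By locality and
induction, the two runs make the same queries $x^1,\dots,x^i$. Failure at both
values now means
\[
\xi_1\varphi(x^i)=F'(x^i)=\xi_2\varphi(x^i)>0,
\]
and so $\xi_1=\xi_2$. By Fubini's theorem this failure has probability $0$.
There are only countably many choices of $i$, of the strings and indices, and of
the piece.
\end{proof}

\subsubsection*{Reduction to string guessing with decoys}

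We describe a player who knows all the multipliers. At any moment of the game,
call the following pieces \emph{known}: the guards, the pieces of played
positions, and the anchors of solved blocks. The player can write down all of
them.

Fix a point $x\in\RR^n$, and let $K$ be the largest value of a known piece at
$x$. If string $j$ of some block has first unplayed position $t$, its
\emph{threat} is $\xi_{j,t}N_{j,t}(x)$. The player can compute all threats. Let
$Z$ be the maximum of $K$ and all threats.

\begin{lemma}\label{lem:threat}
An unknown piece of a string is, at $x$, at most the threat of that string. If
the game is not yet won, then $Z\ge\eta$, and every unknown anchor is smaller
than $Z$ at $x$.
\end{lemma}

\begin{proof}
The piece of position $(j,t)$ is at most $\xi_{j,t}N_{j,t}(x)$. By
\eqref{eq:halving}, this bound does not increase with $t$. This proves the first
claim.

Consider an unsolved block. If $\sum_j\lambda_j(x)\le1/2$, then its guard is at
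least $1/2\ge\eta$. Otherwise some $j$ has $\lambda_j(x)>1/(2k)$, and hence
$N_{j,m_j+1}(x)\ge\eta$. If string $j$ has an unplayed position, its threat is
at least $\eta$ by \eqref{eq:halving}. If it has none, then $j\ne J$ because the
block is unsolved. Its last piece is then known, and is at least $\eta$. In all
cases $Z\ge\eta$.

Finally, the anchor of this block is at most
\[
\frac{\eta}{3D}\bigl(G(x)+D\bigr)\le\frac Z3+\frac\eta3\le\frac{2Z}{3}<Z.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
By averaging, it suffices to treat a deterministic algorithm $A$. The player
simulates $A$ and spends one \emph{round} on each query $x$. A round repeats the
following steps, with $K$ and the threats updated after each move.
\begin{enumerate}[label=(\arabic*)]
\item If no string has threat at least $K$, end the round.
\item Otherwise, play the next position $(j,t)$ of a string with the largest
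 threat. If $t\le m_j$, guess a sign $\sigma$ with
 $\psi^{-\sigma}_{j,t}(x)=N_{j,t}(x)$.
\item If the game is won, halt. If the move was a miss, end the round.
\end{enumerate}
At the end of a round, the player picks any instance of our family that agrees
near $x$ with the maximum of the known pieces. The player gives $A$ the oracle's
answer for that instance, and gives up if no such instance exists. For fixed
multipliers, this is a deterministic strategy for the game.

Assume the event of Lemma~\ref{lem:ties}. We prove by induction that, in every
round that ends before the game is won,
\begin{equation}\label{eq:invariant}
F(x)\ge\eta,\quad\text{and all pieces active at $x$ are known at the end of the
round.}
\end{equation}
By continuity, \eqref{eq:invariant} implies that $F$ agrees near $x$ with the
maximum of the known pieces. By locality the player's answer is then correct, so
the next simulated query is the true one.

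Suppose that the round ends in step (1). Then $Z=K$, and all threats are smaller
than $K$. By Lemma~\ref{lem:threat}, we have $K\ge\eta$, and every unknown piece
is smaller than $K$ at $x$. This gives \eqref{eq:invariant}.

Suppose that the round ends with a miss, and consider the moment just before
that move. The chosen string has threat $Z$. By Lemma~\ref{lem:threat}, we have
$Z\ge\eta$, and no piece exceeds $Z$ at $x$. The miss uncovers a piece whose
value at $x$ equals the threat. For a bit this follows from the choice of
$\sigma$, and for a last position it follows from $j\ne J$. So this piece is
active, and $F(x)=Z\ge\eta$. The piece was unknown, so by induction it was
active at no earlier query. By Lemma~\ref{lem:ties} it is the only active piece,
which again gives \eqref{eq:invariant}.

If one of the first $T$ queries has $F(x)<\eta$, then \eqref{eq:invariant} shows
that the game is won within $T$ rounds. Each round contains at most one miss,
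and the winning round contains none. The multipliers are independent of the
strings and indices. So we may condition on them and apply
Proposition~\ref{prop:game}.
\end{proof}

For exact minimization we will use the theorem in the following form.

\begin{corollary}\label{cor:weight}
Suppose that $S$ contains the code points of an encoding of weight $W$. Then
exact minimization on $\cF(S)$ has $\Compl_{\mathcal D}\ge W/4$ for every local
oracle. An algorithm with error probability $P_e$ makes at least
$(1-P_e)^2W/4$ queries in expectation.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:master} with $B=1$. For every integer $T\ge0$, the
algorithm makes more than $T$ queries with probability at least
$\max\{0,\,1-P_e-2T/W\}$. The sum of these bounds is at least their integral
over $T\ge0$, which is $(1-P_e)^2W/4$.
\end{proof}

\section{Oracle complexity for the box}

\begin{theorem}\label{thm:box}
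Let $n\ge729$ and $R\ge1$ be integers, let $L>0$, and let
$0\le\varepsilon\le LR/4050$. Consider the $L$-Lipschitz convex functions on
$[-R,R]^n$ that have an integer minimizer. The complexity of finding an
$\varepsilon$-minimum is $\Theta(N)$, where
\[
N=n\log\min\Bigl\{nR,\ \frac{LR}{\varepsilon}\Bigr\}
\]
and $LR/0=\infty$. Moreover, for an absolute constant $c>0$, there is a random
instance $F$ with a unique minimizer such that
\[
\PP[T_A(F,\varepsilon)\le cN]\le(e/4)^{\lfloor\sqrt n\rfloor}
\]
for every local oracle and every algorithm $A$.
\end{theorem}

The last bound covers high-probability and bounded-error complexity. For large
$R$ and a fixed ratio $LR/\varepsilon$, the theorem recovers the bound of
\cite{BGP} for the box. The new case is that of small $R$.

\subsection{An encoding by $0/1$ vectors}

\begin{lemma}\label{lem:plane}
Let $m\ge1$ and $q=3^m$. There is an encoding in $\RR^{3q^2}$ with $q^2$ strings
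of length $m$ whose code points are $0/1$ vectors. Each $\lambda_j$ is a
coordinate function. Each $\mu_j$ is linear, with Lipschitz constant at most
$q+1+h_m$.
\end{lemma}

\begin{proof}
The affine plane over the field with $q$ elements has $q^2$ points and $q^2$
non-vertical lines. We use only these lines. Each point lies on $q$ of them, and
two distinct lines share at most one point.

Index the strings by the points. Take two coordinates $z_a,u_a$ for each point
$a$, and one coordinate $w_\ell$ for each line $\ell$. Define
\[
\lambda_a=z_a,\qquad \mu_a=\sum_{\ell\ni a}w_\ell-u_a-h_mz_a.
\]
Given a point $j$ and a string $y$, choose $\theta(y)+h_m\le q-1$ lines through
$j$. The code point $s(j,y)$ has $z=e_j$. Its part $w$ is the indicator vector
of the chosen lines, and its part $u$ is the indicator vector of the points
other than $j$ on these lines.

A point $a\ne j$ lies on at most one chosen line. So
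$\sum_{\ell\ni a}w_\ell=u_a$, and $\lambda_a=\mu_a=0$. The point $j$ lies on all
chosen lines and has $u_j=0$. So $\lambda_j=1$ and $\mu_j=\theta(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}

\begin{proof}
The box has normalized volume $n!(2R)^n$, so Proposition~\ref{prop:upper} gives
the upper bound $O(n\log(nR))$. For $\varepsilon>0$, the classical center of
gravity method finds an $\varepsilon$-minimum with $O(n\log(LR/\varepsilon))$
queries \cite{NY}.

For the lower bound we use Theorem~\ref{thm:master} with $B>1$. If $W\ge16$ and
$T\le BW/16$, then $(T+B)/(BW)\le1/8$. Hence
\begin{equation}\label{eq:hp}
\PP[T_A(F,\eta)\le BW/16]\le(e/4)^B\qquad\text{whenever } W\ge16.
\end{equation}
We apply this to two encodings and then rescale. Rescaling preserves the
locality of an oracle.

\emph{The term $\log n$.} Let $m$ be the largest integer with
$3\cdot9^m\le\sqrt n$ and $10\cdot405^m\le LR/\varepsilon$. Our assumptions give
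$m\ge1$, and maximality gives $m+1=\Omega(\log\min\{n,LR/\varepsilon\})$. Put
$q=3^m$, and take $B=\lfloor n/(3q^2)\rfloor\ge\lfloor\sqrt n\rfloor$ copies of
the encoding of Lemma~\ref{lem:plane}. Pad the code points of the last copy with
zeros to reach dimension $n$. Then
\[
W=q^2(m+1)\ge18,\qquad BW\ge\frac{n(m+1)}6,\qquad \eta=\frac1{10\cdot45^m}.
\]
The guards are $q^2$-Lipschitz. The pieces of type (ii) have Lipschitz constant
at most $\frac25(q/6+q+1+2h_m)\le q$, and the remaining pieces are
$1$-Lipschitz. Thus
\[
x\mapsto LRq^{-2}F(x/R)
\]
is $L$-Lipschitz, and its minimizer lies in $\{0,R\}^n$. Since
$LRq^{-2}\eta=LR/(10\cdot405^m)\ge\varepsilon$, each of its
$\varepsilon$-minima $x$ has $F(x/R)<\eta$. By \eqref{eq:hp}, finding one takes
more than $n(m+1)/96$ queries, except with probability
$(e/4)^{\lfloor\sqrt n\rfloor}$.

\emph{The term $\log R$.} Now let $m\ge0$ be the largest integer with $3^m\le R$
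and $20\cdot15^m\le LR/\varepsilon$. Then
$m+1=\Omega(\log\min\{R,LR/\varepsilon\})$. Take $B=n$ copies of the encoding in
$\RR$ given by
\[
k=1,\qquad \lambda_1\equiv1,\qquad \mu_1(x)=x,\qquad s(1,y)=\theta(y).
\]
Here $F$ is $1$-Lipschitz, $W=m+1$, and $\eta=1/(10\cdot5^m)$. Put
$a=\lfloor R/3^m\rfloor$. The function $x\mapsto LaF(x/a)$ is $L$-Lipschitz, and
its minimizer is an integer point of the box. Also
$La\eta\ge LR/(20\cdot15^m)\ge\varepsilon$. If $m\ge15$, then \eqref{eq:hp}
gives the lower bound $n(m+1)/16$, except with probability $(e/4)^n$. If
$m<15$, then $\log\min\{R,LR/\varepsilon\}=O(1)$, and the first construction
already gives a bound of this order.

Finally, $N\le n\log\min\{n,LR/\varepsilon\}+n\log\min\{R,LR/\varepsilon\}$. So
one of the two distributions has the required property.
\end{proof}

\begin{remark}
The first construction also works on the domain $[0,1]^n$. For $n\ge729$ and
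$\varepsilon\le1/4050$, the $1$-Lipschitz convex functions minimized at a vertex
of this cube have complexity $\Theta(n\log\min\{n,1/\varepsilon\})$.
\end{remark}

\section{Oracle complexity for lattice polytopes}

A convex set is \emph{locally anti-blocking} \cite{KOS} if it is closed under
setting any coordinate to zero. The convex hull of its lattice points then has
the same property. Examples are the $L^p$-balls and the packing polytopes
$\{x\ge0:Ax\le b\}$ with $A\ge0$. Another example is the convex hull of the
indicator vectors of an independence system, that is, of a family of sets closed
under taking subsets.

\begin{theorem}\label{thm:polytope}
Let $P\subseteq\RR^n$ be a full-dimensional, locally anti-blocking lattice
polytope. The complexity of exact minimization on $\cF(P\cap\ZZ^n)$ is
\[
\Theta\bigl(n+\log\Vol(P)\bigr).
\]
Algorithms with error probability $P_e$ need
$\Omega\bigl((1-P_e)^2(n+\log\Vol(P))\bigr)$ queries in expectation.
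\end{theorem}

The upper bound is Proposition~\ref{prop:upper}. For the lower bound, we show
that a large volume forces $P$ to contain long segments on the coordinate axes,
or large unit cubes on disjoint sets of coordinates. Each of these carries an
encoding of large weight.

\subsection{Bounding the volume}

After reflecting coordinates, we may assume that $P_+=P\cap\RR_+^n$ has volume
at least $2^{-n}\vol P$. Since $P$ is convex and locally anti-blocking,
$0\le x'\le x\in P_+$ implies $x'\in P_+$.

Write a point $x\in P_+$ as a convex combination of vertices $z$ of $P$. Then
$x$ is at most the same combination of their positive parts $z^+$, which are
lattice points of $P_+$. Consequently, an inequality $\langle w,x\rangle\le c$
with $w\ge0$ holds on $P_+$ as soon as it holds on $P_+\cap\ZZ^n$.

Let $R_i$ be the largest $i$-th coordinate of a lattice point of $P_+$. Then
$R_ie_i\in P_+$. Also $R_i\ge1$, because $P_+$ has positive volume.

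Call $I\subseteq[n]$ \emph{independent} if its indicator vector lies in $P_+$.
Singletons are independent, and so are subsets of independent sets. Partition
$[n]$ greedily into classes $V_1,V_2,\dots$, each time removing a largest
independent subset of the remaining elements. Let $\nu_i$ be the size of the
class that contains $i$.

\begin{lemma}\label{lem:volume}
We have $\Vol(P)\le\prod_{i=1}^n4R_i\nu_i^2$.
\end{lemma}

\begin{proof}
Let $z\in P_+\cap\ZZ^n$. Its support is independent. List the support as
$i_1,i_2,\dots$ in reverse order of removal. When the class of $i_r$ was chosen,
the independent set $\{i_1,\dots,i_r\}$ was still available. Hence
$\nu_{i_r}\ge r$, and
\[
\sum_{i=1}^n\frac{z_i}{R_i\nu_i^2}\le\sum_{r\ge1}\frac1{r^2}\le2.
\]
So $P_+$ lies in the simplex $\{x\ge0:\sum_ix_i/(R_i\nu_i^2)\le2\}$. This
simplex has volume $\frac1{n!}\prod_i2R_i\nu_i^2$, and $\vol P\le2^n\vol P_+$.
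\end{proof}

\subsection{Construction of the encodings}

\begin{lemma}\label{lem:segments}
If some $R_i\ge2$, then $P_+\cap\ZZ^n$ contains the code points of an encoding
of weight at least $\frac19\sum_i\log R_i$.
\end{lemma}

\begin{proof}
Order the coordinates so that $R_1\ge\dots\ge R_r\ge2$ and $R_i=1$ for $i>r$.

Suppose that $r\ge2$. For $j\le r/2$, let $m_j\ge0$ be the largest integer with
$3^{m_j}\le R_{2j-1}/2$, and put
\[
\lambda_j=x_{2j},\qquad \mu_j=x_{2j-1}-h_{m_j}x_{2j},\qquad
s(j,y)=e_{2j}+\bigl(\theta(y)+h_{m_j}\bigr)e_{2j-1}.
\]
This is an encoding. Its code points lie in $P_+$, since they are nonnegative
and at most $\frac12(R_{2j}e_{2j}+R_{2j-1}e_{2j-1})$. By maximality,
$R_{2j-1}<2\cdot3^{m_j+1}\le8^{m_j+1}$. Therefore
\[
W\ge\frac13\sum_{j\le r/2}\log R_{2j-1}\ge\frac19\sum_{i\le r}\log R_i.
\]

If $r=1$, define $m_1$ in the same way, and use $\lambda_1\equiv1$,
$\mu_1=x_1-h_{m_1}$ and $s(1,y)=(\theta(y)+h_{m_1})e_1$.
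\end{proof}

Encodings with linear $\lambda_j$ and $\mu_j$ on disjoint sets of coordinates
can be \emph{merged}: take all their strings, and extend every code point by
zeros. The result is an encoding, because the linear functions of one part vanish
at the code points of the others. The weights add up.

\begin{lemma}\label{lem:cubes}
Let $U_1,\dots,U_r\subseteq[n]$ be disjoint sets, each of size at least $27$.
There is an encoding in $\RR^n$ of weight at least
$\frac1{130}\sum_c|U_c|\log|U_c|$ in which every code point is the indicator
vector of a subset of some $U_c$. Its functions $\lambda_j,\mu_j$ depend only on
the coordinates in $\bigcup_cU_c$.
\end{lemma}

\begin{proof}
For each $U=U_c$, let $m\ge1$ be the largest integer with $3\cdot9^m\le|U|$.
Place the encoding of Lemma~\ref{lem:plane} on coordinates in $U$. Its weight is
\[
9^m(m+1)\ge\frac{|U|}{27}\log_9\frac{|U|}{3}
\ge\frac{|U|}{27}\cdot\frac{2\log|U|}{3\log9}\ge\frac{|U|\log|U|}{130}.
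\]
Now merge these encodings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
We compare three encodings with code points in $P_+\cap\ZZ^n$. The first has $n$
empty strings, with $\lambda_j=x_j$, $\mu_j=0$ and code points $e_j$. Its weight
is $W_0=n$. The second comes from Lemma~\ref{lem:segments} and has weight $W_1$.
The third comes from Lemma~\ref{lem:cubes}, applied to the greedy classes of
size at least $27$, and has weight $W_2$. If one of the last two does not exist,
we set its weight to $0$.

The smaller classes contribute at most $5n$ to $\sum_i\log\nu_i$. By
Lemma~\ref{lem:volume},
\[
n+\log\Vol(P)\le3n+\sum_i\log R_i+2\sum_i\log\nu_i\le13W_0+9W_1+260W_2.
\]
So one of the three weights is at least $(n+\log\Vol(P))/282$, and
Corollary~\ref{cor:weight} completes the proof.
\end{proof}

\begin{remark}
The proof also shows that the complexity is $\Theta(n+\sum_i\log(R_i\nu_i))$.
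For an independence system containing all singletons, this is
$\Theta(n+\sum_c|V_c|\log|V_c|)$. Some hypothesis on $P$ is necessary. The
tetrahedron $\conv\{0,e_1,e_2,(1,1,M)\}$ has normalized volume $M$, but it has
only four lattice points, so four queries suffice.
\end{remark}

\subsection{$L^p$-balls and combinatorial candidate sets}

\begin{corollary}
Let $1\le p<\infty$ and $R\ge1$, and let $S$ be the set of lattice points of the
$L^p$-ball of radius $R$ around the origin. The complexity of exact minimization
on $\cF(S)$ is
\[
\Theta\bigl(n\log(2\min\{R^p,\ n^{1-1/p}R\})\bigr).
\]
For the set of $0/1$ vectors with at most $\rho$ ones, where $\rho\in[n]$, the
complexity is $\Theta(n\log(2\rho))$.
\end{corollary}

\begin{proof}
In both cases let $P=\conv S$, and let $\rho$ be the largest $L^1$ norm of a
point of $S$. Then $P$ lies in the $L^1$-ball of radius $\rho$. Averaging over
permutations of the coordinates shows that $P$ contains $[0,\rho/n]^n$. Hence
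\[
\max\{1,(\rho/e)^n\}\le\Vol(P)\le(2\rho)^n,
\]
and Theorem~\ref{thm:polytope} gives the complexity $\Theta(n\log(2\rho))$.

For the ball, integrality gives $\rho\le R^p$, and H\"older's inequality gives
$\rho\le n^{1-1/p}R$. Conversely, $\rho\ge\lfloor R^p\rfloor$ if $R^p\le n$, and
$\rho\ge n\lfloor Rn^{-1/p}\rfloor$ otherwise. So $\rho$ is within a factor $2$
of the stated minimum.
\end{proof}

The same encodings give tight bounds for some candidate sets that are not closed
under setting coordinates to zero.

\begin{corollary}
Let $v\ge108$. Let $S$ consist of the edge indicator vectors of the Hamiltonian
cycles of $K_v$, or of its spanning trees, or, for even $v$, of its perfect
matchings. The complexity of exact minimization on $\cF(S)$ is
$\Theta(v^2\log v)$.
\end{corollary}

\begin{proof}
Here $n=\binom v2$, and $\Vol(\conv S)\le n!$ by \eqref{eq:monotone}.
Proposition~\ref{prop:upper} gives the upper bound.

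Fix a complete bipartite subgraph $H$ with $a=\lfloor v/4\rfloor\ge27$ vertices
on each side. Split its edges into $a$ matchings of size $a$.
Lemma~\ref{lem:cubes} gives an encoding of weight $\Omega(v^2\log v)$ whose code
points are matchings of $H$, and whose functions depend only on the edges of
$H$. By Corollary~\ref{cor:weight}, it suffices to extend each matching $M$ of
$H$ to a member of $S$ that uses no other edge of $H$.

At least $2a$ vertices lie outside $H$. For a Hamiltonian cycle, arrange the
edges of $M$ and the uncovered vertices of $H$ cyclically. Then insert the
outside vertices, at least one into each gap. Deleting an edge at an outside
vertex gives a spanning tree. For a perfect matching, match the uncovered
vertices of $H$ to outside vertices, and match the remaining outside vertices to
each other.
\end{proof}

Finally, we determine how the complexity on the cube depends on the number of
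candidates.

\begin{corollary}\label{cor:few}
Let $M\ge n$. Over all $S\subseteq\{0,1\}^n$ with $|S|\le M$, the largest
complexity of exact minimization on $\cF(S)$ is
$\Theta\bigl(n\log(2\min\{n,M/n\})\bigr)$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound $O(n\log(2n))$. By the
centerpoint theorem \cite{Matousek}, the convex hull of any finite set in
$\RR^n$ has a point such that every closed halfspace containing it contains at
least a fraction $1/(n+1)$ of the set. Use such points in place of centroids in
the proof of Proposition~\ref{prop:upper}. After $\lceil(n+1)\ln(M/n)\rceil$
queries at most $n$ candidates remain, and we query each of them. This gives the
upper bound $O(n\log(2M/n))$.

If $n<27$ or $M<2n$, the encoding by unit vectors, of weight $n$, gives the
lower bound. Otherwise, let $m\ge1$ be the largest integer with
$3\cdot9^m\le n$ and $2^m\le M/n$. Merge $\lfloor n/(3\cdot9^m)\rfloor$ copies
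of the encoding of Lemma~\ref{lem:plane}. The result has between $n/6$ and $n/3$
strings, and hence at most $M$ code points. Its weight is at least $n(m+1)/6$.
Now apply Corollary~\ref{cor:weight}.
\end{proof}

\begin{remark}[Where the entropy is]
By Corollary~\ref{cor:few}, for every fixed $\delta>0$ some set of
$n^{1+\delta}$ vertices is as hard as the whole cube, up to a constant factor.
The minimizer then has entropy $O(\log n)$, while finding it takes
$\Omega(n\log n)$ queries. As in \cite{BGP}, a query uncovers only a constant
number of hidden bits on average. Almost all of these bits, however, belong to
decoys and are independent of the minimizer.
\end{remark}

\end{document}
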